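# A Sharp Threshold for Domain Adaptation with Conditional Invariant Components

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be carried to an unlabeled domain through conditional invariant components, which are linear features $W^\top X$ whose class-conditional distributions do not change. Gong et al. (2016) find them by matching marginals after reweighting the classes, and justify this by a linear independence assumption. The assumption is generic for a $W$ fixed in advance, but it is needed for the $W$ that the search returns. We ask how many features must be invariant before the search can no longer fake invariance. For $C\ge2$ random Gaussian classes whose other parameters change independently, the answer is a fraction $2/(C+2)$. Above it, the true subspace and the true class proportions form the only solution. Below it, every permutation of the labels is realized by an exact solution that separates the classes, however small the change is. The proof determines, for every fixed $m\ge2$, the asymptotic dimension of the largest real subspace on which $m$ random quadratic forms vanish.

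## 1. Introduction

A predictor trained in one domain is often used in another, where the data have a different distribution and no labels. Transfer then requires something to be stable. If the label $Y$ causes the features $X$, a natural candidate is the distribution of some components of $X$ given $Y$. The conditional invariant components (CIC) method of Gong et al. (2016) searches for a projection $W$ and class proportions under which the projected source and target have the same marginal distribution. Their Theorem 1 shows that such a match is correct under an assumption, $\mathbf A^{\mathbf{CIC}}$, of linear independence among the projected class conditionals. The motivation is that mechanisms which change independently should not cancel each other.

Later guarantees also rest on conditions on the representation, such as cluster structure (Tachet des Combes et al., 2020) or linear independence (Ng et al., 2026). Examples show that matching can flip labels without such conditions (Zhao et al., 2019; Johansson et al., 2019), and Wu et al. (2025) use additional source domains to prevent this. These works do not tell us whether a linear projection can flip labels when the mechanisms really do change independently. Independence excludes a coincidence at any one $W$, whereas the method tries every $W$.

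In this paper, we find the point at which the search defeats independence. Suppose $d$ of the $D$ features are conditionally invariant. We show that matching identifies the labels when $d/D>2/(C+2)$, and is compatible with every relabeling when $d/D<2/(C+2)$. With two classes, about half of the features have to be invariant. The first statement is a dimension count. The second is the main result, since a real system of equations may have no solution even when it has more unknowns than equations.

Table 1: Notation.

| Symbol or term | Meaning |
|---|---|
| $\mathbb S_D$ | real symmetric $D\times D$ matrices |
| $\Vert\cdot\Vert$ | Euclidean (Frobenius) norm, also for tuples |
| $\Vert\cdot\Vert_{\rm op}$ | operator norm, maximized over a tuple |
| $P_V$ | orthogonal projection onto $V$ |
| normalized Gaussian | centered, with covariance $I/D$ |
| GOE | normalized Gaussian in $\mathbb S_D$ |
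| w.h.p. | with probability tending to one as $D\to\infty$ |

## 2. Spurious Invariant Components

### 2.1. The Matching Equation

Let $Y\in\{1,\dots,C\}$ with $C\ge2$, and let all class probabilities be positive. In each domain $e\in\{\mathcal S,\mathcal T\}$, let $P^e(X\mid Y=c)=\mathcal N(\mu^e_c,\Sigma^e_c)$ on $\mathbb R^D$. The first $d$ features are conditionally invariant, so the two domains share the first $d$ entries of each mean and the leading $d\times d$ block of each covariance. We write $U$ for the span of these coordinates, and call the other target parameters *free*. The method does not know $U$. At the population level it solves

$$\sum_c P^{new}(Y=c)\,P^{\mathcal S}(W^\top X\mid Y=c)=P^{\mathcal T}(W^\top X),\qquad W^\top W=I_d. \tag{1}$$

This is Equation (4) of Gong et al. (2016). Following them, we call $W$ *non-trivial* if the projected source conditionals are linearly independent.

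**Definition 1.** *A matrix $W$ with $W^\top W=I_d$ realizes a permutation $\pi$ if $P^{\mathcal T}(W^\top X\mid Y=c)=P^{\mathcal S}(W^\top X\mid Y=\pi(c))$ for all $c$.*

Such a $W$ solves (1) with $P^{new}(Y=\pi(c))=P^{\mathcal T}(Y=c)$.

### 2.2. The Threshold

**Theorem 1.** *Assume $(C+2)d>2D-3C$. Fix any source whose class conditionals are distinct on $U$. For Lebesgue-almost every value of the free parameters, every solution of (1) has $\operatorname{range}W=U$ and $P^{new}(Y)=P^{\mathcal T}(Y)$.*

The proof is in Section S1 of the Supplementary Material. For the converse, we make independent change concrete.

$\mathbf A^{\mathbf{IND}}$**:** *Fix $0<\tau\le1/2$ and $0\le\varrho<1$, and write $\Sigma^e_c=I+\tau G^e_c$. The source means are $\mathcal N(0,I_D)$, the $G_c^{\mathcal S}$ are GOE, and all are independent. Each free entry of $\mu_c^{\mathcal T}$ or $G_c^{\mathcal T}$ equals $\varrho z+\sqrt{1-\varrho^2}\,z'$, where $z$ is the source entry and $z'$ is the same entry in an independent copy of the source.*

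Under this assumption, all covariances have spectrum in $[1/4,2]$ w.h.p. Taking $\varrho$ near one makes the change small.

**Theorem 2.** *Fix $C\ge2$ and $\varepsilon>0$. Assume $\mathbf A^{\mathbf{IND}}$ and*
$$C\le d\le\Big(\frac2{C+2}-\varepsilon\Big)D.$$
*Then w.h.p. every permutation $\pi$ is realized by a non-trivial $W$ with $\|W^\top(\mu^{\mathcal S}_a-\mu^{\mathcal S}_b)\|=\Omega(\sqrt D)$ for all $a\ne b$. Consequently, the nearest-source-mean classifier on $W^\top X$ has source error $e^{-\Omega(D)}$, and it gives target class $c$ the label $\pi(c)$ with probability $1-e^{-\Omega(D)}$.*

The proof is in Section S2.

**Remark.** Theorem 1 holds almost surely under $\mathbf A^{\mathbf{IND}}$ whenever the covariances are positive definite, so the two theorems describe one model. In this model $\mathbf A^{\mathbf{CIC}}$ holds almost surely at each fixed $W$, because distinct Gaussians are linearly independent (Yakowitz & Spragins, 1968). The failure therefore comes from selecting $W$. The wrong solutions have zero population MMD for every kernel, and they keep essentially all the information about $Y$.

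## 3. Theoretical Analysis

Matching covariances means finding a subspace on which $C$ quadratic forms vanish. Call a subspace *isotropic* for $A=(A_1,\dots,A_m)\in\mathbb S_D^m$ if a basis $W$ satisfies $W^\top AW=0$. Here and below, products act on each member of a tuple. Put
$$d_*=\Big\lfloor\frac{2D-m-4}{m+2}\Big\rfloor.$$

**Theorem 3.** *Fix $m\ge2$, $s_1,\dots,s_m\ge0$ and $\varepsilon>0$. Let $U$ be a deterministic subspace of dimension at most $d_*$, let $Z_1,\dots,Z_m$ be independent GOE matrices, and let*
$$A_i=Z_i+(s_i-1)P_UZ_iP_U. \tag{2}$$
*Then w.h.p. $A$ has a real isotropic subspace of dimension at least $d_*-\varepsilon D$.*

For $U=0$, an isotropic $k$-plane almost surely requires $k(D-k)\ge mk(k+1)/2$. Hence the largest real isotropic subspace of $m$ independent GOE matrices has dimension $(2/(m+2)+o(1))D$.

Over $\mathbb C$, this parameter count is known to be sufficient (Debarre & Manivel, 1998). Over $\mathbb R$, two forms can be treated through the signatures in their pencil (see Hassett et al., 2021), and single solution vectors have been studied by Barvinok & Rudelson (2022) and Montanari & Subag (2024). Adding one vector at a time (see Martin, 1997) imposes $m+1$ linear conditions per earlier vector, and so stops near $D/(m+1)$. A recent worst-case bound of Y. Zhang for scalar compressions of Hermitian matrices, described by Liu (2026), has the same size. To our knowledge, the real threshold was not known for any fixed $m\ge3$.

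The proof of Theorem 3 uses three lemmas. In the first two, $A$ is as in that theorem, and $W$ has $d_*$ orthonormal columns.

**Lemma 1.** *For every $\theta>0$, w.h.p. some $W$ satisfies $\|W^\top AW\|\le\theta\sqrt D$.*

We prove this in Section S3 by running Brownian motion on the manifold of solved instances. Working on this manifold is an idea from homotopy methods (Shub & Smale, 1993; Beltrán & Pardo, 2011). Over $\mathbb C$ it would be a minimal submanifold, and the instance would move without drift. Over $\mathbb R$, we show that the drift is controlled by traces of odd degree in $A$, which stay small. The instance therefore ends close to a Gaussian one, and it still has a solution.

Let $W_\perp$ complete $W$ to an orthogonal matrix, and put $B_i=W_\perp^\top A_iW$. For $W$ with $k$ columns, the linearized equations, their adjoint and their Gram operator are
$$J_BH=(B_i^\top H+H^\top B_i)_i,\qquad J_B^*\Lambda=2\sum_iB_i\Lambda_i,\qquad \mathcal G_B=J_BJ_B^*,$$
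where $H\in\mathbb R^{(D-k)\times k}$ and $\Lambda\in\mathbb S_k^m$.

**Lemma 2.** *For every $\delta>0$ there is $\kappa>0$ such that w.h.p. the following holds. For every $W$ with $\|W^\top AW\|\le\kappa^2\sqrt D$, the operator $\mathcal G_B$ has at most $\delta D^2$ eigenvalues below $\kappa^2$.*

This is a quantitative Sard estimate in the spirit of Yomdin (1983), proved in Section S4. The next lemma removes the exceptional eigenvalues at the cost of a few components.

**Lemma 3.** *For every $m$ and $\varepsilon\in(0,1/2)$ there are $\delta,\lambda>0$ with the following property. If $k$ is large and $E\subset\mathbb S_k^m$ is a subspace of dimension at most $\delta k^2$, then some subspace $V\subset\mathbb R^k$ of codimension at most $2\varepsilon k$ satisfies*
$$\operatorname{dist}(\Lambda,E)\ge\lambda\|\Lambda\|\quad\text{whenever }\Lambda=P_V\Lambda P_V.$$

Its proof is in Section S5. Section S6 completes the proof of Theorem 3 by a Newton iteration.

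## 4. Relation to Other Matching Methods

If both domains have uniform class probabilities, none of the solutions above needs reweighting. The same threshold then holds for domain invariant projection (Baktashmotlagh et al., 2013). The solutions in Theorem 2 also solve the location-scale extension of Gong et al. (2016), with unit scales and zero shifts, so its penalty on these parameters does not exclude them.

With several labeled domains, Chen et al. (2022) suggest by parameter counting that matching covariances needs on the order of $D/d$ domains. In a related model they prove a sufficient condition of this kind, up to logarithmic factors. Király et al. (2012) use algebraic geometry to exclude spurious invariant directions for generic data. If invariant and changing features are uncorrelated given the label, two domains can suffice (Chen et al., 2022; Wang et al., 2022). Our model allows the correlations to change, and gives both sides of the threshold.

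**Corollary 1.** *Fix $L\ge1$. Draw a source and, conditionally on it, $L$ independent labeled targets as in $\mathbf A^{\mathbf{IND}}$. Put $m=CL$. If $(m+2)d>2D-3m$, then w.h.p. $U$ is the only $d$-dimensional subspace on which all domains have the same class conditionals. If $1\le d\le(2/(m+2)-\varepsilon)D$ with $\varepsilon>0$ fixed, then w.h.p. there is another one, containing a direction orthogonal to $U$.*

## 5. Conclusion

We have shown that, for random Gaussian classes, independent change of mechanisms justifies marginal matching when the invariant fraction of the features exceeds $2/(C+2)$. Below this fraction it does not exclude a single relabeling. The results concern the solutions of the population equation. They do not say which solution a local optimizer finds, and they do not rule out methods that use further information. The corresponding threshold for location-scale transformations remains open.

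# Supplementary Material

## S1. Proof of Theorem 1

Let $W$ solve (1), and put $V=\operatorname{range}W$. Distinct Gaussians are linearly independent, so on $V$ each target class $c$ equals some source class $f(c)$. Fix the map $f$ and the number $j=\dim(V\cap U)$, and suppose that $r=d-j\ge1$.

The subspaces with this $j$ form a semialgebraic set of dimension $r(j+D-d)$. Fix one of them. By varying the free parameters of a class, we can add to its covariance on $V$ any symmetric form that vanishes on $(V\cap U)^2$. We can add to its mean any linear form that vanishes on $V\cap U$. These changes span $jr+r(r+1)/2+r$ dimensions. The parameters that match according to $f$ therefore lie in an affine subspace of codimension $Cr\,(j+(r+3)/2)$. Since $C-1\ge C/2$,
$$C\Big(j+\frac{r+3}2\Big)-j\ge\frac{C(d+3)}2>D-d.$$
The union of these affine subspaces over $V$ thus has positive codimension, and hence measure zero. There are finitely many pairs $(f,j)$, so almost always $V=U$. Linear independence on $U$ then gives $P^{new}(Y)=P^{\mathcal T}(Y)$. ∎

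## S2. Proofs of Theorem 2 and Corollary 1

It suffices to treat one permutation $\pi$, with matrix $M_\pi$. Let $\Delta_c=G^{\mathcal T}_c-G^{\mathcal S}_{\pi(c)}$. In the standard orthonormal basis of $\mathbb S_D$, the coordinates of $(\Delta_1,\dots,\Delta_C)$ are independent centered Gaussian vectors in $\mathbb R^C$. Outside the leading block, their covariance is $(2I-\varrho M_\pi-\varrho M_\pi^\top)/D$, which is positive definite. Inside it, their covariance is $(2I-M_\pi-M_\pi^\top)/D$.

A change of basis in $\mathbb R^C$ makes the first matrix $I/D$ and the second diagonal. This preserves isotropic subspaces and brings the tuple to the form (2). By Theorem 3, w.h.p. there is an isotropic $V$ with $\dim V\ge d+\varepsilon D/3$. Choose it as a measurable function of the covariances.

Put $t_c=\mu^{\mathcal T}_c-\mu^{\mathcal S}_{\pi(c)}$ and $V_0=V\cap\{t_1,\dots,t_C\}^\perp$. On $V_0$, means and covariances match according to $\pi$. The space $V_0\cap U^\perp$ has dimension at least $\varepsilon D/3-C$. Let $\nu_a$ be the projection of $\mu^{\mathcal S}_a$ onto it.

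Condition on the covariances and all the $t_c$. Because $\varrho<1$, the $U^\perp$-component of $\mu^{\mathcal S}_a-\mu^{\mathcal S}_b$ is still Gaussian, with covariance a fixed positive multiple of the identity. So $\|\nu_a-\nu_b\|=\Omega(\sqrt D)$ w.h.p.

Let $W$ be an orthonormal basis of a $d$-dimensional subspace of $V_0$ containing $\nu_1,\dots,\nu_C$. It realizes $\pi$, and $\|W^\top(\mu^{\mathcal S}_a-\mu^{\mathcal S}_b)\|\ge\|\nu_a-\nu_b\|$. The projected source classes are distinct, so $W$ is non-trivial. The error bounds follow from Gaussian tails, since the covariances are bounded. ∎

For Corollary 1, the count in S1 applies with $m$ target classes in place of $C$, and gives uniqueness. For the second claim, the $m$ differences between target and source covariances have the form (2) with all $s_i=0$, after a change of basis in $\mathbb R^m$. Construct $V_0$ as above, using the $m$ mean differences. Then $\dim V_0>d$ and $V_0\cap U^\perp\ne0$. ∎

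## S3. Proof of Lemma 1

From now on, $P$, $X$ and $Y$ denote matrices.

Fix an integer $q\ge2$, and let $k$ be the largest multiple of $2q$ with $k(1+m/2+m/q)\le D$. It suffices to prove the lemma with $k$ columns and all $s_i>0$. Indeed, w.h.p. $\|A\|_{\rm op}=O(1)$, so adding $\alpha D$ columns changes $\|W^\top AW\|$ by $O(\sqrt{\alpha D})$, and we may take $q$ large. Changing the $s_i$ by $\alpha$ moves $A$ by $O(\alpha\sqrt D)$.

In this section, $K$ denotes constants depending only on $m$, $q$ and the $s_i$. Subscripts show any further dependence. No constant depends on $D$.

### S3.1. A Well-Conditioned Instance

We construct $B^\circ$ with $\|B^\circ\|_{\rm op}\le K$ and $\mathcal G_{B^\circ}\succeq I/K$, using commutators as in Strassen (1983).

Choose $M_1,\dots,M_q\in\mathbb R^{m\times m}$ whose pairwise commutators are invertible. A generic choice works: for $m\ge2$, the commutator of the cyclic shift with a diagonal matrix having distinct entries is invertible.

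Index $\mathbb R^{2q}$ by pairs $(a,e)$ with $1\le a\le q$ and $e\in\{0,1\}$. For an $m$-tuple $Y$ of $2q\times2q$ matrices, let $Y(r,r')\in\mathbb R^m$ collect the entries in position $(r,r')$. Consider the equations
$$Y((a,1),r)=M_aY((a,0),r),\qquad \sum_bY((b,e),r)=0\qquad\text{for all }a,e,r.$$
They have the form $\sum_ib_iY_i=0$, where each $b_i$ has $mq+2m$ rows. Suppose that $Y$ and $Y^\top$ both satisfy them. Computing $Y((a,1),(b,1))$ in two ways gives $[M_a,M_b]\,Y((a,0),(b,0))=0$. So the blocks with $a\ne b$ vanish, and the second equation then forces $Y=0$.

Thus $Y\mapsto(\sum b_iY_i,\sum b_iY_i^\top)$ is injective, and hence bounded below. Let $B_i^\circ$ be block diagonal with $k/2q$ copies of $b_i$, padded with zero rows to size $(D-k)\times k$. Summing the lower bound over the blocks of a symmetric tuple $\Lambda$ gives the claim.

### S3.2. Brownian Motion on Solved Instances

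Let $T$ be the invertible self-adjoint map on $\mathbb S_D^m$ for which (2) reads $A=TZ$. Let $\mathrm{Gr}$ be the manifold of rank-$k$ orthogonal projections, and fix $\eta\in(0,1/4)$.

At $x=(A,P)\in\mathbb S^m_D\times\mathrm{Gr}$, put $Q=I-P$. To $v=(u,g)\in\mathbb S_D^m\oplus\mathbb R^{D\times D}$ associate
$$\dot A=Tu,\qquad X=\eta^{-1/2}QgP,\qquad \iota_xv=(\dot A,\,X+X^\top),$$
$$\mathcal D_xv=P\dot AP+PAX+X^\top AP.$$
Give $\mathbb S_D^m\times\mathrm{Gr}$ the Riemannian metric $\|T^{-1}\dot A\|^2+\eta\|X\|^2$. The symbol $\|\cdot\|$ remains Euclidean. The solved instances form the submanifold
$$\mathcal I=\{(A,P):PAP=0\},$$
which is a vector bundle over $\mathrm{Gr}$ with tangent spaces $\iota_x(\ker\mathcal D_x)$.

Let $\Pi_x$ be the orthogonal projection onto $\ker\mathcal D_x$, and put $\sigma_x=\iota_x\Pi_x$. The adjoint of $\mathcal D_x$ is
$$\mathcal D_x^*\Lambda=\Big(T(P\Lambda P),\ 2\eta^{-1/2}\sum_iQA_iP\Lambda_iP\Big). \tag{3}$$
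So $\mathcal D_x$ has range $\{\Lambda:\Lambda=P\Lambda P\}$, and its nonzero singular values are at least $1/K$.

Take $v$ to be normalized Gaussian, form $\dot A$ and $X$ from $\Pi_xv$, and define
$$\Xi(x)=\mathbb E_v[XX^\top-X^\top X],\qquad y(x)=\mathbb E_v[X^\top AX+X^\top\dot AP+P\dot AX].$$
Let $\beta=(\beta^u,\beta^g)$ be Brownian motion with covariance $tI/D$. Brownian motion on $\mathcal I$, with generator $1/(2D)$ times the Laplacian, solves the Itô equation
$$dx=\sigma_x\,d\beta+(0,\Xi(x))\,dt+h(x)\,dt,\qquad h(x)=-\iota_x\mathcal D_x^{+}y(x), \tag{4}$$
where $+$ denotes the pseudoinverse.

To verify (4), recall that the drift is half the mean Euclidean acceleration of a geodesic of $\mathcal I$ with velocity $\sigma_xv$. The embedding of $\mathrm{Gr}$ contributes $2(XX^\top-X^\top X)$. The remaining acceleration is normal to $\mathcal I$ in $\mathbb S_D^m\times\mathrm{Gr}$, so it equals $\iota_x\nu$ with $\nu\perp\ker\mathcal D_x$. Differentiating $PAP=0$ twice and compressing by $P$ gives $\mathcal D_x\nu=-2(X^\top AX+X^\top\dot AP+P\dot AX)$, as required.

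We have $\|h\|\le K_\eta\|y\|$. The coefficients grow at most linearly in $A$, so the process does not explode.

### S3.3. Two Estimates

Let $x=(A,P)$ and $x'=(A',P')$ be any points of $\mathbb S_D^m\times\mathrm{Gr}$ with $\|A'\|_{\rm op}\le R$. The first estimate is
$$D^{-1/2}\|\sigma_x-\sigma_{x'}\|_{\rm HS}+\|\Xi(x)-\Xi(x')\|+\|y(x)-y(x')\|\le K_{\eta,R}\|x-x'\|. \tag{5}$$

Left or right multiplication by $M$ has Hilbert–Schmidt norm $\sqrt D\|M\|$. Also $\|PAQ-P'A'Q'\|\le K_R\|x-x'\|$. Hence $\|\mathcal D_x-\mathcal D_{x'}\|_{\rm HS}\le K_{\eta,R}\sqrt D\|x-x'\|$. The singular value bound gives
$$\|(I-\Pi_x)\Pi_{x'}\|_{\rm HS}\le K\|(\mathcal D_x-\mathcal D_{x'})\Pi_{x'}\|_{\rm HS},$$
and likewise with $x,x'$ exchanged. This bounds $\Pi_x-\Pi_{x'}$, and with it the first term of (5).

For a linear map $F$ with matrix values and a fixed matrix $M$, both $\mathbb E\|(Fv)M\|^2$ and $\mathbb E\|M(Fv)\|^2$ are at most $\|F\|_{\rm op}^2\|M\|^2$. By duality and Cauchy–Schwarz, for any random matrix $Y$ and any second such map $F'$,
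$$\|\mathbb E[(Fv)^\top Y]\|\le\|F\|_{\rm op}(\mathbb E\|Y\|^2)^{1/2},\qquad \|\mathbb E[(Fv)^\top F'v]\|_{\rm op}\le\|F\|_{\rm op}\|F'\|_{\rm op}. \tag{6}$$
Apply the first inequality, or its transpose, to each term of
$$X^\top AX-X'^\top A'X'=X^\top(A-A')X+X^\top A'(X-X')+(X-X')^\top A'X',$$
using $\mathbb E\|X-X'\|^2\le K_{\eta,R}\|x-x'\|^2$. The other terms of $y$ and $\Xi$ are handled in the same way. This proves (5).

A *word* is a product of the letters $A'_i$, $P'$ and $P_U$. Its *parity* is that of the number of letters $A_i'$. The second estimate says that for every $\alpha>0$ there is a finite set $\mathcal W$ of odd words, independent of $D$ and $x'$, such that
$$\|y(x')\|_{\rm op}\le\alpha+\frac{K_{\eta,R,\alpha}}D\Big(1+\max_{w\in\mathcal W}|\operatorname{tr}w(x')|\Big). \tag{7}$$

The spectrum of $\mathcal D_{x'}^*\mathcal D_{x'}$ lies in $\{0\}\cup[1/K,K_{\eta,R}]$. So a fixed polynomial $f(\mathcal D_{x'}^*\mathcal D_{x'})$ approximates $\Pi_{x'}$ in operator norm to any given accuracy. By (6), we may substitute it for $\Pi_{x'}$ at a cost of at most $\alpha$.

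Give $u_i$, $g$ and $g^\top$ the types $(1,1)$, $(0,1)$ and $(1,0)$ in $\mathbb Z_2^2$. If $z$ is one of these and $w,w'$ are words, the type of $wzw'$ is the type of $z$ plus the pair of parities of $w,w'$. Transposition swaps the entries of a type. By (3) and induction on the degree, the $u$-part of $f(\mathcal D_{x'}^*\mathcal D_{x'})v$ is a linear combination of terms of type $(1,1)$. Its $g$-part is a combination of terms of type $(0,1)$. The coefficients do not depend on $D$.

Up to transposition, every term of $y$ is therefore $\mathbb E[(w_1zw_2)^\top(w_3z'w_4)]$, where the factors have types $(0,1)$ and $(1,1)$. Put $M=w_1^\top w_3$. The only nonzero Gaussian averages are
$$\mathbb E[u_iMu_i]=\frac{(\operatorname{tr}M)I+M^\top}{2D},\qquad \mathbb E[g^\top Mg]=\mathbb E[gMg^\top]=\frac{\operatorname{tr}M}DI,$$
$$\mathbb E[gMg]=\mathbb E[g^\top Mg^\top]=\frac{M^\top}D.$$
A trace appears only when $z=z'$. In that case $w_1$ and $w_3$ have opposite parities, so $M$ is odd. This proves (7).

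### S3.4. The Drift Is Negligible

Let $\mathcal L\subset\mathbb S_D^m$ consist of the tuples whose leading $k\times k$ blocks vanish. Let $A^\circ\in\mathcal L$ have lower-left blocks $B^\circ$ and zero lower-right blocks. Let $Z'$ be normalized Gaussian in $\mathcal L$, conditioned on $\|Z'\|_{\rm op}\le3$, an event that holds w.h.p. Let $O$ be an independent Haar element of $SO(D)$. For $\zeta\in(0,1)$, start (4) at
$$A(0)=\zeta\,O(A^\circ+\lambda_0Z')O^\top,\qquad P(0)=O\operatorname{diag}(I_k,0)O^\top.$$
Here $\lambda_0>0$ is a constant, small enough that $\mathcal G_B\succeq\zeta^2I/K$ at time zero.

This law has two further properties. It is invariant under $(A,P)\mapsto(-A,P)$, as one sees by multiplying $O$ by $\operatorname{diag}(-I_k,I_{D-k})\in SO(D)$. It also satisfies $\operatorname{Var}f\le K\operatorname{Lip}(f)^2/D$, by the Poincaré inequalities for $SO(D)$ and for a Gaussian conditioned on a convex set.

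Let $\bar x$ be obtained from $x$ by clipping the eigenvalues of each $A_i$ to $[-R,R]$. Clipping is odd and is 1-Lipschitz in Frobenius norm. Define a second diffusion on $\mathbb S_D^m\times\mathrm{Gr}$, with the same start and the same noise:
$$dx'=\sigma_{\bar x'}\,d\beta+(0,\Xi(\bar x'))\,dt.$$
The term $\Xi$ is the Itô correction that keeps $P'$ in $\mathrm{Gr}$. By (5), the coefficients are globally Lipschitz. All estimates below are uniform in $t\in[0,1]$.

For a unit vector $e$, the martingale $e^\top(A'_i(t)-A_i(0))e$ has quadratic variation at most $K/D$, whatever $\eta$ and $R$ are. A net of the sphere therefore lets us fix $R\le K$ such that
$$\Pr(\|A'(t)\|_{\rm op}>r)\le e^{-r^2D/K}\qquad(r\ge R). \tag{8}$$
In particular $\mathbb E\|x'(t)-\bar x'(t)\|^2=o(1)$.

Next, $\operatorname{Var}f(x'(t))\le K_\eta\operatorname{Lip}(f)^2/D$. Indeed, synchronous coupling and (5) show that the semigroup multiplies Lipschitz constants by at most $K_\eta$. The noise has covariance rate at most $K_\eta I/D$. Summing the variances of the Doob martingale increments, and adding the initial variance, gives the bound. No smoothness is needed: one can extend the coefficients to the ambient space with the same bounds, apply the Gaussian Poincaré inequality at each step of Euler's scheme, and pass to the limit.

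With $\Theta(u,g)=(-u,g)$, we have $\mathcal D_{(-A,P)}\Theta=-\mathcal D_{(A,P)}$. So $(-A',P')$ solves the same equation driven by $\Theta\beta$, and has the same law as $(A',P')$. For an odd word $w$, the function $D^{-1}\operatorname{tr}w(\bar x')$ therefore has mean zero. Its Lipschitz constant is $O(D^{-1/2})$, so its variance tends to zero. By (7),
$$\mathbb E\|y(\bar x'(t))\|^2=o(D).$$

Now compare the two diffusions. By Itô's isometry and (5),
$$\mathbb E\|x(t)-x'(t)\|^2\le K_\eta\int_0^t\mathbb E\big[\|x(s)-\bar x'(s)\|^2+\|y(\bar x'(s))\|^2\big]ds.$$
Gronwall's inequality gives $\mathbb E\|x(t)-x'(t)\|^2=o(D)$. With (5) and (8), we conclude that for every fixed $\eta$,
$$\mathbb E\|h(x(t))\|^2=o(D),\qquad \Pr\big(\|A(t)\|>(R+1)\sqrt{mD}\big)=o(1). \tag{9}$$

### S3.5. The Instance Receives Almost All of the Noise

Define a measure $\omega$ on $\mathcal I$ by taking $P$ uniform and using $D^{(\dim\mathcal L)/2}$ times Lebesgue measure on each fiber. If $T=I$, the tangent vector over $X$ that is orthogonal to the fiber has squared length $\eta\|X\|^2+\|J_BX\|^2$. By the coarea formula, Riemannian volume is then a constant multiple of $\phi\,\omega$, where
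$$\phi=\det(\eta I+\mathcal G_B)^{1/2}.$$
For general $T$, the metric differs from this one by a factor between $1/K$ and $K$, so the volume differs by a factor between $e^{-KD^2}$ and $e^{KD^2}$.

The initial law has $\omega$-density at most $e^{K_\zeta D^2}$, and $\phi\ge e^{-K_\zeta D^2}$ on its support. The heat semigroup does not increase the supremum of a density with respect to volume. Hence, at all times,
$$\operatorname{Law}(x(t))\le e^{K_\zeta D^2}\phi\,\omega,$$
where $K_\zeta$ does not depend on $\eta$.

The set $\{\|A\|\le(R+1)\sqrt{mD}\}$ has $\omega$-measure at most $e^{KD^2}$, and $\operatorname{tr}\mathcal G_B\le KD^2$ on it. Suppose that, at a point of this set, more than $\delta D^2$ eigenvalues of $\mathcal G_B$ are below $\sqrt\eta$. Using $\eta+a\le e^a$ for the others, we get $\phi\le(2\sqrt\eta)^{\delta D^2/2}e^{KD^2}$. Take $\eta$ small in terms of $\zeta$ and $\delta$. Together with (9), this shows that at each time, with probability $1-o(1)$, at most $\delta D^2$ eigenvalues are below $\sqrt\eta$.

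By (3), on the range of $\mathcal D_x$ we have $\mathcal D_x\mathcal D_x^*=\Gamma+\mathcal G_B/\eta$, where $0\prec\Gamma\preceq KI$ comes from the $u$-part. On the event just described, the $uu$-block of $I-\Pi_x$ has trace
$$\operatorname{tr}\Gamma(\Gamma+\mathcal G_B/\eta)^{-1}=\operatorname{tr}\big[I-\mathcal G_B(\eta\Gamma+\mathcal G_B)^{-1}\big]\le\operatorname{tr}K\eta(K\eta I+\mathcal G_B)^{-1}\le(\delta+K\sqrt\eta)D^2.$$
This trace is always at most $mD^2$. Equations (4) and (9) and Itô's isometry now give
$$\mathbb E\|A(1)-T\beta^u(1)\|^2\le K(\zeta^2+\delta+\sqrt\eta)D+o(D).$$
The tuple $T\beta^u(1)$ has the law (2), and $P(1)A(1)P(1)=0$. Since $\zeta$, $\delta$ and $\eta$ can be taken arbitrarily small, Markov's inequality proves the lemma. ∎

## S4. Proof of Lemma 2

Let $k=d_*$, $n=k(D-k)$ and $N=mk(k+1)/2$. Then $0\le n-N=O(D)$. Constants in this section do not depend on $\kappa$ or $\delta$. Let $\psi(\theta)$ be the Haar measure of the set of $k$-planes with $\|W^\top AW\|\le\theta\sqrt D$. We show that $\psi$ is small, and that one degenerate approximate solution would make it too large.

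**Upper bound.** Enlarge $U$ to a $k$-plane $U'$. Let $M=W^\top P_{U'}W$ have eigenvalues $x_1,\dots,x_k\in[0,1]$. For fixed $W$, the covariance of $\sqrt D\,W^\top A_iW$ dominates the operator $\Lambda\mapsto\Lambda-M\Lambda M$. Bounding the Gaussian density by its maximum gives
$$\Pr(\|W^\top AW\|\le\theta\sqrt D)\le(K\theta)^N\prod_{a\le b}(1-x_ax_b)^{-m/2}. \tag{10}$$
For Haar $W$, the $x_a$ have the Jacobi density (Muirhead, 1982), proportional to
$$\prod_{a<b}|x_a-x_b|\prod_ax_a^{-1/2}(1-x_a)^{(D-2k-1)/2}. \tag{11}$$
The integral of (11) is at least $e^{-KD^2}$, as one sees by restricting $x_a$ to $[(2a-1)/(4k),\,2a/(4k)]$.

Both $|x_a-x_b|$ and $\sqrt{(1-x_a)(1-x_b)}$ are at most $1-x_ax_b$. Since $m\ge2$, the product in (10) times (11) is at most
$$\prod_ax_a^{-1/2}(1-x_a)^{(2D-(m+2)k-m-4)/4}.$$
The last exponent is nonnegative by the definition of $d_*$, so the integral is at most $2^k$. By Markov's inequality, for each fixed $\theta$, w.h.p.
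$$\psi(\theta)\le e^{KD^2}\theta^N. \tag{12}$$

**Lower bound.** Suppose that $\|A\|_{\rm op}\le K$, that $\|W^\top AW\|\le\kappa^2\sqrt D$ with $\kappa<1/3$, and that $\mathcal G_B$ has more than $\delta D^2$ eigenvalues below $\kappa^2$. Since $n\ge N$, the right singular vectors of $J_B$ with singular value below $\kappa$ span a space of dimension at least $\delta D^2$.

Let $H$ be centered Gaussian, with covariance $\kappa^2I/D$ on that space and $\kappa^4I/D$ on its orthogonal complement. With probability at least $1/2$, we have $\|H\|_{\rm op}\le3\kappa$ and $\|J_BH\|\le K\kappa^2\sqrt D$. Bounding the density of $H$ shows that such matrices form a set of Lebesgue measure at least $\frac12D^{-n/2}\kappa^{2n-\delta D^2}$. For each of them, the range of $W+W_\perp H$ is counted in $\psi(K\kappa^2)$.

In these coordinates a Haar plane is $g_2g_1^{-1}$, where $g_1\in\mathbb R^{k\times k}$ and $g_2\in\mathbb R^{(D-k)\times k}$ are independent normalized Gaussians. Its density at a matrix $H$ with $\|H\|_{\rm op}\le1$ is
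$$(D/2\pi)^{n/2}\,\mathbb E\big[|\det g_1|^{D-k}e^{-D\|Hg_1\|^2/2}\big]\ge D^{n/2}e^{-KD^2},$$
because $|\det g_1|\ge e^{-KD}$ and $\|g_1\|^2\le KD$ with probability at least $1/2$. Hence
$$\psi(K\kappa^2)\ge e^{-KD^2}\kappa^{2n-\delta D^2}.$$
With (12), this forces $\delta\log(1/\kappa)\le K+o(1)$, which fails for small $\kappa$. ∎

## S5. Proof of Lemma 3

We use two known results. In both, the $\gamma_j$ are independent $\mathcal N(0,1)$ variables and $K$ is universal.

**(a)** If $Y=\sum_j\gamma_jY_j$ with $Y_j\in\mathbb S_k$, then
$$\mathbb E\|Y\|_{\rm op}\le K\Big(\big\|\textstyle\sum_jY_j^2\big\|_{\rm op}^{1/2}+\|\operatorname{Cov}Y\|_{\rm op}^{1/2}\log^{3/2}k\Big).$$
This is Equation (1.11) of Bandeira et al. (2023).

**(b)** Let $\mathcal E$ be the image of a Euclidean unit ball under a linear map $F$ into a normed space, and let $\ell$ be the expected norm of $F\gamma$. There are sets $\mathcal N_j$ with $|\mathcal N_j|\le2^{2^j}$ such that
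$$\sum_{j\ge0}2^j\operatorname{dist}(Y,\mathcal N_j)^2\le K\ell^2\qquad\text{for all }Y\in\mathcal E.$$
This is Talagrand's ellipsoid theorem (van Handel, 2018, Theorem 5.8, with both exponents equal to 2), combined with the dual Sudakov inequality.

Constants may now depend on $m$. Let $\Lambda^{(j)}$ be an orthonormal basis of $E$. The matrix $\sum_{i,j}(\Lambda_i^{(j)})^2$ has trace at most $\delta k^2$. So its eigenvectors with eigenvalue at most $\delta k/\varepsilon$ span a space $V_1$ of codimension at most $\varepsilon k$. Put
$$F\Lambda=[P_{V_1}\Lambda_1P_{V_1},\dots,P_{V_1}\Lambda_mP_{V_1}]\in\mathbb R^{k\times mk}.$$
Apply (b) to the restriction of $F$ to $E$, with the operator norm. By (a), $\ell\le K\sqrt{\delta k/\varepsilon}$ for large $k$.

Let $g$ be an $r\times k$ matrix of independent $\mathcal N(0,1)$ entries, with $r=\lfloor\varepsilon k\rfloor$. Write $\mathsf s_t$ for the $t$-th largest singular value, and take $1\le t\le r/32$. For a fixed $Y'$,
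$$\mathsf s_t(gY')\ge \mathsf s_t(g')\,\mathsf s_{2t-1}(Y'),$$
where $g'$ is the $r\times(2t-1)$ Gaussian matrix obtained by applying $g$ to the leading left singular vectors of $Y'$.

For large $k$, the event $\mathsf s_{2t-1}(g')\ge\sqrt r/2$ has probability at least $1/2$. If $\mathsf s_t(g')<\sqrt r/4$, then by Mirsky's inequality $g'$ is at Frobenius distance at least $\sqrt{tr}/4$ from that event. By Gaussian concentration, this has probability at most $e^{-tr/32}$.

Let $j(t)$ be the largest integer with $2^{j(t)}\le tr/32$. A union bound over all $t$ and all $Y'\in\mathcal N_{j(t)}$ costs at most $\sum_t(2/e)^{tr/32}=o(1)$. So we can fix $g$ with $\|g\|_{\rm op}\le3\sqrt k$ such that, for all $Y\in\mathcal E$ and all these $t$,
$$\mathsf s_t(gY)\ge\frac{\sqrt r}4\,\mathsf s_{2t-1}(Y)-4\sqrt k\,\operatorname{dist}_{\rm op}(Y,\mathcal N_{j(t)}).$$
Each $j$ equals $j(t)$ for at most $64\cdot2^j/r$ values of $t$. Also $\sum_{t\le r/32}\mathsf s_{2t-1}(Y)^2\ge\varepsilon\|Y\|^2/K$. Taking Euclidean norms over $t$ and using (b), we obtain
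$$\|gY\|\ge\sqrt k\,\Big(\frac{\varepsilon}K\|Y\|-\frac{K\sqrt\delta}{\varepsilon}\Big)\qquad(Y\in\mathcal E). \tag{13}$$

Set $V=V_1\cap\ker g$. Let $\Lambda=P_V\Lambda P_V$ have norm one and distance $\rho$ from $E$. Then $\|F\Lambda\|=1$ and $gF\Lambda=0$. The point $Y=FP_E\Lambda\in\mathcal E$ is within $\rho$ of $F\Lambda$. By (13),
$$3\rho\ge\frac{\varepsilon(1-\rho)}K-\frac{K\sqrt\delta}\varepsilon.$$
For small $\delta$, this bounds $\rho$ below by a positive constant. ∎

## S6. Proof of Theorem 3

We may assume $\varepsilon<1$. Take $\lambda$ from Lemma 3, applied with $\varepsilon/4$. Take $\kappa$ from Lemma 2, applied with a $\delta$ small enough for Lemma 3 with $k=d_*$. Let $\theta\le\kappa^2$ be a constant to be chosen last, and take $W$ from Lemma 1. We may also assume $\sqrt m\,\|A\|_{\rm op}\le L$ for a constant $L$.

Apply Lemma 3 to the span of the eigenvectors of $\mathcal G_B$ with eigenvalue below $\kappa^2$, and restrict $W$ to the resulting subspace. We get a matrix $W_0$ with at least $d_*-\varepsilon D/2$ orthonormal columns such that
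$$\|W_0^\top AW_0\|\le\theta\sqrt D,\qquad \Big\|2\sum_iA_iW_0\Lambda_i\Big\|\ge\gamma\|\Lambda\|\quad\text{for all symmetric tuples }\Lambda, \tag{14}$$
where $\gamma=\lambda\kappa$ does not depend on $\theta$.

Put $t_j=2^{-j}\min\{1/4,\gamma/(8L)\}$ and $f_j=\|W_j^\top AW_j\|$. Suppose that $W_j$ satisfies the second inequality of (14) with a constant at least $\gamma/2$. By duality, there is $H_j$ with
$$W_j^\top AH_j+H_j^\top AW_j=-W_j^\top AW_j,\qquad\|H_j\|\le2f_j/\gamma.$$
Let the columns of $V_j$ be the right singular vectors of $H_j$ with singular value at most $t_j$. If none is discarded, take $V_j=I$. Set $W_{j+1}=(W_j+H_j)V_j$. This step has three properties.

1. The new residual is $(H_jV_j)^\top A(H_jV_j)$, so $f_{j+1}\le2Lt_jf_j/\gamma\le f_j/4$.
2. Restriction by $V_j$ does not lower the constant in (14), and adding $H_jV_j$ lowers it by at most $2Lt_j$. Since $\sum_j2Lt_j\le\gamma/2$, the iteration continues indefinitely.
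3. At most $4f_j^2/(\gamma t_j)^2$ columns are discarded.

The total number of discarded columns is at most $6\theta^2D/(\gamma t_0)^2$. Choose $\theta$ so that this is at most $\varepsilon D/2$. After finitely many steps no further column is discarded, and $W_j$ converges to a matrix $W_\infty$ with $W_\infty^\top AW_\infty=0$. Its smallest singular value is at least $1-\sum_jt_j\ge1/2$. Its range is therefore an isotropic subspace of dimension at least $d_*-\varepsilon D$. ∎
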